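# On the Price of Keeping the Norm in Feature Expansions and Kernel Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the unit ball of a reproducing kernel Hilbert space can be approximated by the ball of radius $1+\eta$ of a kernel built from $n$ of its features. Bach (2017) showed that for radius 2 the eigenvalues $\mu_j$ of the integral operator govern the error, whichever expansion is used. We show that this fails for radius 1. For every spectrum and every $\eta\in[0,1]$, the best squared two-sided error, in the worst case over expansions, is $\min\{\mu_1,\frac1n\sum_{j>K}\mu_j\}$ with $K$ of order $\sqrt n+\eta^2n$. The bounds involve only universal constants and no logarithms. For sums and products of Sobolev kernels of order $s$, the rate $n^{-s}$ splits into three at radius 1, up to logarithms: $n^{-s}$ for the best Fourier features, $n^{-s/2-1/4}$ for the best quadrature points, and at best $n^{-1/2}$ for independent importance-weighted samples.

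## 1. Introduction

A feature expansion replaces a kernel by a weighted sum of $n$ rank-one kernels. This changes both the available functions and the norm that regularizes them. Bach (2017, Prop. 1) controls the two together. With features sampled from a suitable distribution, every function of norm at most 1 is close in $L_2$ to a function whose new norm is at most 2. If $\mu_j\asymp j^{-2s}$, the distance is $n^{-s}$ up to logarithms. This holds for all expansions of the kernel, including Fourier features and the expansion that encodes quadrature.

The rate cannot be improved, and later work has settled the logarithms for optimal points (Section 2.4). We study the remaining slack, the radius 2. Removing it would mean that the two unit balls are close as sets. Norm-constrained problems would then keep nearly the same optimal value when the kernel is replaced.

Our contributions are as follows.

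- In Section 3.1 we bound the error for every radius $1+\eta$, including $\eta=0$. The main tool is a sparsification result that is accurate at all regularization levels at once, with no logarithmic loss.
- In Section 3.2 we prove a matching lower bound. For each spectrum, one continuous kernel on the two-dimensional torus is extremal for all $n$ and $\eta$.
- In Section 3.3 we show that independent importance sampling cannot beat the Monte Carlo rate at radius 1, for any kernel, expansion and sampling density.
- In Section 3.4 we show that the obstruction occurs for sums and products of Sobolev kernels, two of Bach's own examples. At radius 1, quadrature is polynomially harder than Fourier approximation of the same kernel.

Unless stated otherwise, $c$ and $C$ are positive universal constants whose values may change.

## 2. Approximation of Unit Balls

### 2.1 Expansions and designs

Let $(\mathcal X,\rho)$ and $(\mathcal V,\tau)$ be probability spaces. An *expansion* of a kernel $k$ is a function $\varphi\in L_2(\tau\otimes\rho)$ such that
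$$k(x,y)=\int\varphi(v,x)\varphi(v,y)\,d\tau(v).$$
Write $\varphi_v=\varphi(v,\cdot)$. The reproducing kernel Hilbert space (RKHS) $\mathcal F$ of $k$ has unit ball
$$B=\Big\{\int g(v)\varphi_v\,d\tau(v):\ \|g\|_{L_2(\tau)}\le1\Big\}\subset L_2(\rho).$$

The integral operator $\Sigma=\int\varphi_v\otimes\varphi_v\,d\tau$ has finite trace. We assume it has infinitely many positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$, with orthonormal eigenfunctions $e_j$. After removing a null set from $\mathcal V$, we have $\varphi_v=\sum_j\mu_j^{1/2}f_j(v)e_j$ for all $v$, where the $f_j$ are orthonormal in $L_2(\tau)$.

An *$n$-point design* is a measure $\hat\tau=\sum_{i=1}^nw_i\delta_{v_i}$ with $w_i\ge0$. Replacing $\tau$ by $\hat\tau$ defines a kernel $\hat k$, a ball $\hat B$ and an operator $\hat\Sigma$. Random features correspond to independent points $v_i$ with density $q$ with respect to $\tau$, and weights $w_i=1/(nq(v_i))$.

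### 2.2 Two notions of error

With distances measured in $L_2(\rho)$, define
$$E_\eta=\sup_{f\in B}\operatorname{dist}\big(f,(1+\eta)\hat B\big),\qquad H_\eta=\max\Big\{E_\eta,\ \sup_{\hat f\in\hat B}\operatorname{dist}\big(\hat f,(1+\eta)B\big)\Big\}.$$
Bach's Proposition 1 bounds $E_1$. The quantity $H_0$ is the Hausdorff distance between the balls. It equals the supremum of $|\inf_B\mathcal L-\inf_{\hat B}\mathcal L|$ over all functionals $\mathcal L$ that are 1-Lipschitz on $L_2(\rho)$.

If the weights are free, the radius in $E_\eta$ can be absorbed into them. We therefore study $E_\eta$ either for importance weights or under the normalization $\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma$. The two-sided error $H_\eta$ needs no normalization.

**Dual form.** Let $\mathcal G$ be the space of functions $h=\sum_jc_jf_j$ with $\|h\|_{\mathcal G}^2=\sum_jc_j^2/\mu_j<\infty$. Write $\|h\|_\tau$ and $\|h\|_{\hat\tau}$ for the two $L_2$-norms.

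The unit ball of $\mathcal G$ consists of the functions $h(v)=\langle u,\varphi_v\rangle$ with $\|u\|_{L_2(\rho)}\le1$. The support functions of $B$ and $\hat B$ at $u$ are $\|h\|_\tau$ and $\|h\|_{\hat\tau}$. By separation of convex sets,
$$E_\eta=\sup_{\|h\|_{\mathcal G}\le1}\big(\|h\|_\tau-(1+\eta)\|h\|_{\hat\tau}\big).\tag{1}$$
The second term of $H_\eta$ is obtained by exchanging $\tau$ and $\hat\tau$. We will use the bilinear form
$$\Delta(h,h')=\int hh'\,d(\hat\tau-\tau).$$

### 2.3 Examples

**Mercer expansion.** Here $\mathcal V=\mathbb N^*$ and $\varphi_j$ is proportional to $e_j$. For periodic translation-invariant kernels and uniform $\rho$, these are Fourier features. Restricting $\tau$ to its first $n$ atoms gives $H_0=\mu_{n+1}^{1/2}$.

**Quadrature expansion.** Here $\mathcal V=\mathcal X$, $\tau=\rho$ and $f_j=e_j$, so that $\mathcal G=\mathcal F$ (Bach, 2017, Section 3.2). A design is a quadrature rule with non-negative weights. By (1), $H_0$ is its worst error in computing the $L_2$-norm of a function in $B$.

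**Sobolev kernels.** Let $\mathbb T=\mathbb R/\mathbb Z$, $s>1/2$, and $k_s(x,y)=1+2\sum_{j\ge1}j^{-2s}\cos2\pi j(x-y)$. Give $\mathbb T^d$ the uniform measure. The *sum kernel* $\sum_rk_s(x_r,y_r)$ has $\mu_j\asymp j^{-2s}$. The *product kernel* $\prod_rk_s(x_r,y_r)$ has $\mu_j=O(j^{-2s}(\log 2j)^{2s(d-1)})$ (Bach, 2017, Appendix A).

### 2.4 Related work

**Recovery from function values.** Dolbeault, Krieg and Ullrich (2023) proved that $n$ well-chosen values recover every function in $B$ with squared error at most $\frac Cn\sum_{j>cn}\mu_j$. Krieg and Vybíral (2023) proved that this bound, truncated at $\mu_1$, is sharp for every spectrum. Krieg and Ullrich (2026) survey the area, and Neumayer, Schäfer and Ullrich (2026) obtain integration rules of optimal order with positive weights. These results do not require the discrete norm to approximate the continuous one with a factor tending to 1.

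**Spectral sparsification.** Batson, Spielman and Srivastava (2012) discretize the norm on a $K$-dimensional space with relative error $C\sqrt{K/n}$. Cohen, Nelson and Woodruff (2016) replace the dimension by the stable rank, which handles one regularization level. Reis and Rothvoss (2020) gave a proof by partial coloring, and Lau, Wang and Zhou (2025) a deterministic version that allows linear constraints. We follow this scheme, with a second-order argument in the spirit of Pesenti and Vladu (2023). What we add is the simultaneous control of all levels.

**Discretization of norms.** For the product kernel, Temlyakov (2019) showed that the *squared* norm can be discretized with error $n^{-s}$ up to logarithms. Taking square roots gives only $n^{-s/2}$, while independent sampling suggests $n^{-1/2}$. The true rate $n^{-s/2-1/4}$ is faster than both for every $s>1/2$. We know of no earlier upper or lower bound of this order.

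## 3. Theoretical Analysis

For real $K\ge0$, define
$$\Lambda_n(K)=\min\Big\{\mu_1,\ \frac1n\sum_{j>K}\mu_j\Big\}.$$

### 3.1 Upper bound

**Proposition 1 (Approximation with radius $1+\eta$).** *For every expansion, every $n\ge1$ and every $\eta\in[0,1]$, there is an $n$-point design with $\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma$ and*
$$H_\eta^2\le C\,\Lambda_n\big(c(\sqrt n+\eta^2n)\big).$$

For $\eta=1$, applying (1) to functions that vanish at the design points recovers the bound of Dolbeault, Krieg and Ullrich. As $\eta$ decreases, the tail sum starts earlier. It stops moving at $\eta\approx n^{-1/4}$, so radius exactly 1 costs nothing further.

The proof, in Appendix A.3, rests on the following result, proved in Appendices A.1 and A.2.

**Proposition 2 (Sparsification at all levels).** *Let $(f_j)$ be orthonormal in $L_2(\tau)$, and let $\sigma_j>0$ satisfy $\sum_j\sigma_j\le1$. For $h=\sum_jc_jf_j$ and $\gamma\in(0,\infty]$, put*
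$$N_\gamma(h)^2=\sum_j\frac{c_j^2}{\min\{\sigma_j,\gamma\}}.$$
*Let $g_1,\dots,g_p$ be integrable functions that vanish wherever all the $f_j$ vanish, with $p+1\le n/16$. Then some $n$-point design integrates every $g_r$ exactly and satisfies*
$$|\Delta(h,h')|\le C\sqrt{\gamma/n}\;N_\gamma(h)N_\gamma(h')\tag{2}$$
*for all $\gamma\ge1/n$ and all $h,h'$ with $N_\infty(h),N_\infty(h')<\infty$.*

**Sketch of proof.** We repeatedly delete a fixed fraction of the atoms and reweight the rest. Treating each dyadic value of $\gamma$ as a separate constraint would lose a factor that grows with the number of levels. We control the differences between consecutive levels instead. Their squared sizes sum to at most 1 at every atom, so one barrier function handles them all.

For Proposition 1, the first $K$ functions $f_j$ can be treated in two ways. We may accept a relative error $C\sqrt{K/n}$ on their span, which allows $K\approx\eta^2n$. Or we may integrate all their pairwise products exactly, which allows $K\approx\sqrt n$.

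### 3.2 Lower bound

Let $k$ be a continuous kernel on $\mathbb T^d$, with $d\ge2$ and $\rho$ uniform. Let $\nu_0\ge\nu_1\ge\cdots>0$ be summable. We assume that every real trigonometric polynomial $a$ of the first coordinate alone, or of the second alone, belongs to $\mathcal F$, and that
$$\|a\|_{\mathcal F}^2\le\sum_{j\in\mathbb Z}|\hat a_j|^2/\nu_{|j|},\tag{3}$$
where the $\hat a_j$ are its Fourier coefficients. The next result is proved in Appendix A.4.

**Proposition 3 (Lower bound for all designs).** *Consider the quadrature expansion of a kernel satisfying (3). Let $\eta\in[0,1]$, and let $K\ge C(\sqrt n+\eta^2n)$ be an integer.*

*(a) Every $n$-point design satisfies*
$$H_\eta^2\ge c\min\Big\{\nu_0,\ \frac1n\Big(K\nu_K+\sum_{j\ge K}\nu_j\Big)\Big\}.$$

*(b) Every $n$-point design with $\sum_iw_i\le1$ satisfies $E_\eta^2\ge c\min\{1,K/n\}\,\nu_K$.*

**Corollary 4 (Sharpness for every spectrum).** *For every positive, non-increasing, summable sequence $(\mu_j)$, there is a continuous kernel on $\mathbb T^2$ with these eigenvalues and the following property. For its quadrature expansion, all $n\ge1$, all $\eta\in[0,1]$ and all $n$-point designs,*
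$$H_\eta^2\ge c\,\Lambda_n\big(C(\sqrt n+\eta^2n)\big).$$

*Proof.* Enumerate the real Fourier basis as follows. Let $e_1=1$. Let $e_{5j-3},\dots,e_{5j}$ be the normalized sines and cosines of $2\pi jx_1$ and $2\pi jx_2$. Give the remaining functions the indices $5j+1$, $j\ge1$. The kernel $\sum_j\mu_je_j(x)e_j(y)$ is continuous and satisfies (3) with $\nu_j=\mu_{5j+1}$. Now apply (a), using $\sum_{j\ge K}\nu_j\ge\frac15\sum_{j>5K}\mu_j$. ∎

We add three remarks.

- **Where $\sqrt n$ comes from.** Divide each axis into $K$ intervals. The design becomes a bipartite graph with at most $n$ edges, and functions $a(x_1)+b(x_2)$ compare it with the complete bipartite graph. Once $K^2\gg n$, the relative spectral error is at least of order $\sqrt{K/n}$, the inverse square root of the average degree.
- **Origin of the tools.** This is the Alon–Boppana phenomenon; see Srivastava and Trevisan (2018) for weighted graphs. Part (a) uses the positivity of Fejér kernels as in Montgomery (1994, Chapter 5).
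- **The one-sided error.** For translation-invariant kernels, $\sum_iw_i\le1$ is exactly the condition $\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma$. Part (b) thus shows that the obstruction already affects the error studied by Bach. It matches (a) when $K=O(n)$ and $\sum_{j\ge K}\nu_j=O(K\nu_K)$, which is his regularity condition.

### 3.3 Independent samples

For random features, a lower bound holds for every kernel. The proof is in Appendix A.5.

**Proposition 5 (Lower bound for importance sampling).** *Take any expansion and any positive density $q$. Let $v_1,\dots,v_n$ be independent with density $q$, and let $w_i=1/(nq(v_i))$. For $\eta\in[0,1]$ and every integer $K\ge C(1+\eta^2n)$,*
$$\mathbb E\,E_\eta\ge c\sqrt{\min\{1,K/n\}\,\mu_K}.$$

For $\eta=0$ we may take $K$ constant. So if the constraint $\|\beta\|_2^2\le4/n$ in Bach's Proposition 1 is replaced by $\|\beta\|_2^2\le1/n$, the expected error is at least of order $n^{-1/2}$. Neither fast eigenvalue decay nor an optimized density helps.

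### 3.4 Sobolev spaces

Here the *best error* means either the infimum of $H_\eta$ over $n$-point designs, or the infimum of $E_\eta$ over those with $\operatorname{tr}\hat\Sigma\le\operatorname{tr}\Sigma$. The following holds for both, with constants depending only on $s$ and $d$. The proof is in Appendix A.6.

**Proposition 6 (Sums and products).** *Let $s>1/2$ and $d\ge2$, and use the quadrature expansion.*

*(a) For the sum kernel, uniformly in $\eta\in[0,1]$, the best error is of order*
$$\min\{n^{-s/2-1/4},\ \eta^{1-2s}n^{-s}\}.$$

*(b) For the product kernel, the same lower bound holds, and the upper bound holds with an extra factor $(\log2n)^{s(d-1)}$.*

*(c) For the product kernel with $d=2$ and $\eta=0$, the best error is exactly of order $n^{-s/2-1/4}$.*

In (a), the rate $n^{-s}$ is kept if and only if $\eta$ stays bounded away from zero. The table summarizes the errors for both kernels, up to logarithms.

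| Features | Radius 2 | Radius 1 |
|---|---|---|
| Best Fourier features | $n^{-s}$ | $n^{-s}$ |
| Best quadrature points | $n^{-s}$ | $n^{-s/2-1/4}$ |
| Independent samples, best density | $n^{-s}$ | at least $n^{-1/2}$ |

## 4. Conclusion

The factor 2 in the approximation of RKHS balls can be replaced by any fixed factor larger than 1, but not by 1. At radius 1, the best rate depends on the expansion. Its worst case is governed by the eigenvalues beyond index $\sqrt n$ rather than $n$. For geometric spectra, this turns $e^{-\Theta(n)}$ into $e^{-\Theta(\sqrt n)}$.

We have not determined the logarithmic factor for product kernels with $d\ge3$, or the sharp one-sided error for irregular spectra. Our upper bound is an existence result, and explicit designs attaining it would be of interest.

## References

- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017. arXiv:1502.06800.
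- J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.
- M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.
- M. Dolbeault, D. Krieg, M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Appl. Comput. Harmon. Anal.*, 2023.
- U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.
- D. Krieg, M. Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
- D. Krieg, J. Vybíral. New lower bounds for the integration of periodic functions. arXiv:2302.02639, 2023.
- L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025.
- F. Lust-Piquard, G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.
- H. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
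- S. Neumayer, M. Schäfer, T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
- L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.
- V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVFM*, 1957.
- N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.
- V. Temlyakov. Sampling discretization error of integral norms for function classes. *J. Complexity*, 2019.

## Appendix A. Proofs

For operators, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ denote the operator, Frobenius and nuclear norms.

### A.1 One round of deletion

**Lemma 7.** *Let $w_1,\dots,w_m>0$ have sum at most 1. For $l$ in a finite set, let $\gamma_l>0$, and let $a_{li},b_{li}$ be vectors of a Hilbert space such that, for all $i$ and $l$,*
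$$\sum_l\|a_{li}\|^2\le1,\qquad\|b_{li}\|\le1,\qquad\sum_iw_ia_{li}a_{li}^\top\preceq2\gamma_lI,\qquad\sum_iw_ib_{li}b_{li}^\top\preceq2\gamma_lI.$$
*Let $U\subset\mathbb R^m$ be a subspace of codimension at most $m/16$. Then some $x\in U\cap[-1,1]^m$ has at least $m/8$ coordinates equal to $-1$ and satisfies, with $C_1=1201$,*
$$\Big\|\sum_ix_iw_ia_{li}b_{li}^\top\Big\|\le C_1\sqrt{\gamma_l/m}\quad\text{for all }l.$$

*Proof.* For each $l$, embed the spans of the $a_{li}$ and of the $b_{li}$ as orthogonal subspaces of one Euclidean space. Then $\sum_iw_i(a_{li}a_{li}^\top+b_{li}b_{li}^\top)\preceq2\gamma_lI$. Put
$$Z_{li}=a_{li}b_{li}^\top+b_{li}a_{li}^\top,\qquad A_l(x)=\sqrt{m/\gamma_l}\,\sum_ix_iw_iZ_{li}.$$
The spectrum of $A_l(x)$ is symmetric about zero. The desired inequality is $\|A_l(x)\|\le C_1$.

**The potential.** Consider pairs $(x,u)$ with $x\in U\cap[-1,1]^m$, $u\ge1$ and $u>\max_l\|A_l(x)\|$. Define $R_l=(I-A_l(x)/u)^{-1}\succ0$, $Q_l=R_l-I$, and
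$$\Psi(x,u)=u+u\sum_l\gamma_l\operatorname{tr}Q_l,\qquad J(x,u)=\Psi(x,u)-\frac{1200}m\|x\|_2^2.$$
A pair of eigenvalues $\pm t$ of $A_l(x)/u$ contributes $2t^2/(1-t^2)\ge0$ to $\operatorname{tr}Q_l$. Hence, on the set $\{J\le1\}$, we have $u\le1201$, and $\|A_l(x)\|/u$ stays away from 1. This set is therefore compact, and it contains $(0,1)$.

Let $(x,u)$ minimize $J$. Then $\|A_l(x)\|\le C_1$ for all $l$. It remains to count the coordinates of $x$ equal to $\pm1$.

**First-order condition.** We have $u\,\partial_u\operatorname{tr}R_l=-\operatorname{tr}(R_l^2-R_l)=-\operatorname{tr}(Q_l^2+Q_l)$. Since $u$ may be increased,
$$0\le\partial_uJ=1-\sum_l\gamma_l\operatorname{tr}Q_l^2.$$
Put $\delta_{li}^2=\|Q_la_{li}\|^2+\|Q_lb_{li}\|^2$ and $\delta_i^2=\sum_l\delta_{li}^2$. Then $\sum_iw_i\delta_i^2\le2\sum_l\gamma_l\operatorname{tr}Q_l^2\le2$, and so $\sum_iw_i(1+\delta_i)^2\le6$. Call $i$ *good* if $w_i(1+\delta_i)^2\le12/m$. At least $m/2$ indices are good.

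**Second-order condition.** The Hessian of $\Psi$ in $x$ is the positive semi-definite form
$$y\mapsto\frac2u\sum_l\gamma_l\big\|R_l^{1/2}A_l(y)R_l\big\|_F^2.$$
Both $\|R_la_{li}\|$ and $\|R_l^{1/2}a_{li}\|$ are at most $\|a_{li}\|+\delta_{li}$. Both corresponding norms for $b_{li}$ are at most $1+\delta_i$. Thus
$$\|R_l^{1/2}Z_{li}R_l\|_F\le2(\|a_{li}\|+\delta_{li})(1+\delta_i).$$
Minkowski's inequality gives $\sum_l(\|a_{li}\|+\delta_{li})^2\le(1+\delta_i)^2$. The $i$-th diagonal entry of the Hessian is therefore at most $8mw_i^2(1+\delta_i)^4$. For good $i$ this is at most $1152/m$.

Let $\mathcal I$ be the set of good indices with $|x_i|<1$, and suppose $|\mathcal I|\ge m/4$. The vectors of $U$ supported on $\mathcal I$ form a space of dimension at least $|\mathcal I|/2$. On this space the Hessian has trace at most $1152|\mathcal I|/m$, so its value at some unit vector $y$ is at most $2304/m$. The second derivative of $J$ along $y$ is then at most $(2304-2400)/m<0$. Both directions $\pm y$ are feasible, which contradicts minimality.

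Hence at least $m/4$ coordinates equal $\pm1$. Replacing $x$ by $-x$ if necessary finishes the proof. ∎

### A.2 Proof of Proposition 2

**Change of density.** Let $q=\sum_j\sigma_jf_j^2$, and work on the set $\{0<q<\infty\}$. The measure $d\tau'=q\,d\tau$ has mass at most 1. The vectors
$$z(v)=q(v)^{-1/2}\big(\sigma_j^{1/2}f_j(v)\big)_j$$
have unit norm in $\ell_2$, and $S=\int zz^\top d\tau'=\operatorname{diag}(\sigma_j)$.

**A finite starting measure.** Richter's theorem (1957) states that, given a positive measure and finitely many integrable real functions, some finitely supported positive measure gives them the same integrals. Apply it to $\tau'$ and the functions $1$, $g_r/q$, and $z_jz_{j'}$ for $j,j'\le M$. Call the result $\tau_0$, and put $S_0=\int zz^\top d\tau_0$.

The operators $S_0$ and $S$ have the same leading $M\times M$ block and the same trace. Their trailing blocks thus both have trace $\theta=\sum_{j>M}\sigma_j$, and positivity gives $\|S_0-S\|\le\sqrt\theta+\theta$. Choose $M$ so that this is at most $1/n$.

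**Levels.** Define the contractions $D(\gamma)=\operatorname{diag}\big(\min\{1,\gamma/\sigma_j\}^{1/2}\big)$. Then $D(\gamma)SD(\gamma)\preceq\gamma I$. Put $C_2=64C_1+1$ and $\gamma_l=4^lC_2^2/n$ for $l=0,\dots,L$, with $L$ chosen so that $\gamma_L\ge1$. Let $D_l=D(\gamma_l)$, $D_{-1}=0$, and
$$a_l=(D_l-D_{l-1})z,\qquad b_l=D_lz.$$
Each diagonal entry of $D_l$ increases from 0 to 1 with $l$. Hence $\sum_l\|a_l\|^2\le1$ and $\|b_l\|\le1$. Also, $D_{l-1}$ and $D_l-D_{l-1}$ are products of $D_l$ with diagonal contractions.

**Iteration.** We construct measures $\tau_t$, with $m_t$ atoms and $S_t=\int zz^\top d\tau_t$. They preserve the integrals of $1$ and of the $g_r/q$, and they satisfy
$$\|D_l(S_t-S)D_l\|\le C_2\sqrt{\gamma_l/n}\le\gamma_l\quad\text{for all }l.\tag{4}$$
This holds for $t=0$.

Suppose it holds up to step $t$ and $m_t>n$. By (4), $D_lS_tD_l\preceq2\gamma_lI$, so Lemma 7 applies to the vectors $a_l(v_i)$ and $b_l(v_i)$. Let $U$ be given by the $p+1$ equations $\sum_ix_iw_ig(v_i)=0$, for $g=1$ and $g=g_r/q$. Define $\tau_{t+1}$ by the weights $w_i(1+x_i)$. Then $m_{t+1}\le\frac78m_t$.

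For $X=S_{t+1}-S_t$, the lemma gives $\|(D_l-D_{l-1})XD_l\|\le C_1\sqrt{\gamma_l/m_t}$. This bounds both terms on the right of
$$D_lXD_l-D_{l-1}XD_{l-1}=(D_l-D_{l-1})XD_l+D_{l-1}X(D_l-D_{l-1}).$$
Summing over levels gives $\|D_lXD_l\|\le4C_1\sqrt{\gamma_l/m_t}$. The geometric decrease of the sizes gives $\sum_{t'\le t}m_{t'}^{-1/2}\le16/\sqrt n$. Therefore
$$\|D_l(S_{t+1}-S)D_l\|\le\frac1n+64C_1\sqrt{\gamma_l/n},$$
which proves (4) at step $t+1$.

**Conclusion.** Stop when $m_t\le n$, and set $d\hat\tau=d\tau_t/q$. This design integrates the $g_r$ exactly.

For $1/n\le\gamma\le\gamma_L$, the smallest $\gamma_l\ge\gamma$ is at most $C_2^2\gamma$. For $\gamma>\gamma_L$, we have $D(\gamma)=D_L=I$. In both cases (4) yields
$$\|D(\gamma)(S_t-S)D(\gamma)\|\le C_2^2\sqrt{\gamma/n}.$$
Finally, $h/\sqrt q=\langle\xi,D(\gamma)z\rangle$ with $\xi_j=c_j/\min\{\sigma_j,\gamma\}^{1/2}$, and $\|\xi\|=N_\gamma(h)$. This proves (2). ∎

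### A.3 Proof of Proposition 1

The zero design has $H_\eta^2=\mu_1$. This accounts for the minimum in $\Lambda_n$. After adjusting $c$ and $C$, it also covers all $n$ below a universal constant.

For larger $n$, let $c_0$ be a small universal constant and set
$$K=\big\lfloor c_0\max\{\sqrt n,\eta^2n\}\big\rfloor\in[1,n/2],\qquad T=K\mu_{K+1}+\sum_{j>K}\mu_j\le2\sum_{j>K/2}\mu_j.$$
It suffices to obtain $H_\eta\le C\sqrt{T/n}$.

Apply Proposition 2 with $\sigma_j=1/(2K)$ for $j\le K$ and $\sigma_j=\mu_j/(2T)$ for $j>K$. All $\sigma_j$ are at most $1/(2K)$. Include $v\mapsto\|\varphi_v\|_{L_2(\rho)}^2$ among the exactly integrated functions, so that $\operatorname{tr}\hat\Sigma=\operatorname{tr}\Sigma$.

For $h\ne0$, take $\gamma=\|h\|_\tau^2/N_\infty(h)^2+1/n$. Then $N_\gamma(h)^2\le\|h\|_\tau^2/\gamma+N_\infty(h)^2\le2N_\infty(h)^2$, and (2) gives
$$|\Delta(h,h)|\le C\Big(\frac{\|h\|_\tau N_\infty(h)}{\sqrt n}+\frac{N_\infty(h)^2}n\Big).\tag{5}$$
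For $a,b,r\ge0$, we also have
$$|a^2-b^2|\le2rb+r^2\quad\Longrightarrow\quad|a-b|\le3r.\tag{6}$$
Indeed, if $b>r$ we divide by $a+b\ge b$, and otherwise we use $0\le a\le b+r$.

Now let $\|h\|_{\mathcal G}\le1$.

**Case $\eta^2n\ge\sqrt n$.** We have $N_\infty(h)\le\sqrt{2K}\|h\|_\tau+\sqrt{2T}$. By (5) and (6), for small $c_0$,
$$\big|\|h\|_{\hat\tau}-\|h\|_\tau\big|\le CN_\infty(h)/\sqrt n\le\tfrac\eta2\|h\|_\tau+C\sqrt{T/n}.$$
Since $(1+\eta)(1-\eta/2)\ge1$, the claim follows from (1) and its counterpart.

**Case $\eta^2n<\sqrt n$.** Now $K^2\le c_0^2n$, so we may also integrate exactly all products $f_jf_{j'}$ with $j,j'\le K$. Write $h=h_0+h_1$, where $h_0$ is the projection onto the span of $f_1,\dots,f_K$. Then $\Delta(h_0,h_0)=0$ and $N_\infty(h_1)\le\sqrt{2T}$.

For $\gamma=1/(2K)$ we have $N_\gamma=N_\infty$, so (2) gives $|\Delta(h_0,h_1)|\le C\|h_0\|_\tau\sqrt{T/n}$. Applying (5) to $h_1$, we obtain
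$$|\Delta(h,h)|\le C\big(\|h\|_\tau\sqrt{T/n}+T/n\big).$$
By (6), $H_\eta\le H_0\le C\sqrt{T/n}$. ∎

### A.4 Proof of Proposition 3

Take $C=400^2$, so that $K^2\ge25n$ and $\eta\le\frac1{400}\sqrt{K/n}$. Denote the first two coordinates by $x,y$, and those of the design points by $x_i,y_i$. Put $W=\sum_iw_i$ and $\lambda=\nu_K$. The Fejér kernel
$$F_M(t)=\sum_{|j|<M}\Big(1-\frac{|j|}M\Big)e^{2\pi ijt}=\frac1M\Big(\frac{\sin\pi Mt}{\sin\pi t}\Big)^2$$
is non-negative, and $F_M(0)=M$.

**Part (a).** Define
$$\omega_j=\min\{\nu_j,\lambda\},\qquad T=\sum_{j\ge0}\omega_j=K\nu_K+\sum_{j\ge K}\nu_j,\qquad r=\sqrt{T/n},\qquad\theta=H_\eta+\eta\sqrt\lambda.$$
We may assume $H_\eta\le\sqrt{\nu_0}/2$. Testing (1) on constants then gives $W\ge1/16$. Since $\lambda\le T/K$, we have $\eta\sqrt\lambda\le r/400$. It therefore suffices to prove $\theta\ge r/192$.

By (1) and its counterpart,
$$\big|\|h\|_{\hat\tau}-\|h\|_\tau\big|\le2\theta\quad\text{whenever }\|h\|_{\mathcal F}\le2\text{ and }\|h\|_\tau\le2\sqrt\lambda.\tag{7}$$
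Call a real trigonometric polynomial $b$ of one variable *admissible* if $\sum_j|\hat b_j|^2/\omega_{|j|}\le1$. It then satisfies $\|b\|_{\mathcal F}\le1$ and $\|b\|_\tau\le\sqrt\lambda$.

*Suppose $r\ge8\sqrt\lambda$.* Some weight $w_i$ is at least $1/(16n)$. The supremum of $b(y_i)^2$ over admissible $b$ is $\sum_{j\in\mathbb Z}\omega_{|j|}\ge T$. Thus $\sup_b\|b\|_{\hat\tau}\ge r/4$, whereas $\|b\|_\tau\le r/8$. By (7), $\theta\ge r/16$.

*Suppose $r<8\sqrt\lambda$.* We may assume $\theta\le\sqrt\lambda$, as otherwise we are done. Apply (7) to $a(x)\pm b(y)$ with $a,b$ admissible. Polarization gives
$$|\Delta(a(x),b(y))|\le\theta(4\sqrt\lambda+2\theta)\le6\theta\sqrt\lambda.$$
Let $a/\sqrt\lambda$ run through a real orthonormal basis of the polynomials of degree less than $K$. For each $a$, square and take the supremum over $b$, then sum over $a$. With $m_{jl}=\sum_iw_ie^{2\pi i(jx_i+ly_i)}$, we get
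$$\sum_{\substack{|j|<K,\ l\in\mathbb Z\\(j,l)\ne(0,0)}}\omega_{|l|}|m_{jl}|^2\le72K\theta^2.\tag{8}$$

The function $\phi=\sum_{M\ge1}(\omega_{M-1}-\omega_M)F_M$ is non-negative. It satisfies $\phi(0)=T$ and $0\le\hat\phi_l\le\omega_{|l|}$. Keeping only the terms $i=i'$ below,
$$\sum_{|j|<K,\ l\in\mathbb Z}\omega_{|l|}|m_{jl}|^2\ge\sum_{i,i'}w_iw_{i'}F_K(x_i-x_{i'})\phi(y_i-y_{i'})\ge\frac{KTW^2}n.$$
The term $(0,0)$ equals $\lambda W^2\le TW^2/K\le KTW^2/(2n)$. Comparing with (8) gives $\theta\ge Wr/12\ge r/192$.

**Part (b).** If $K>n$, some non-zero polynomial in $x$ of degree at most $K$ vanishes on the design, and so $E_\eta\ge\sqrt\lambda$. Assume now $K\le n$.

Let $h=a(x)+b(y)$, where $a,b$ have degree at most $K$. We may take $b$ of mean zero, and (3) gives $\|h\|_{\mathcal F}\le\sqrt{2/\lambda}\,\|h\|_\tau$. By (1), $\|h\|_{\hat\tau}\ge(1-\eta-E_\eta\sqrt{2/\lambda})\|h\|_\tau$. Consequently, every sum $P$ of squares of such functions satisfies
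$$\int P\,d\hat\tau\ge(1-\delta)\int P\,d\tau,\qquad\delta=2\eta+3E_\eta/\sqrt\lambda.\tag{9}$$
By the Fejér–Riesz theorem, a non-negative trigonometric polynomial of one variable and degree at most $2K$ is a sum of two squares of real polynomials of degree at most $K$. So (9) applies to these as well.

It suffices to prove $\delta\ge0.01\sqrt{K/n}$, and we may assume $\delta\le0.1$.

The functions $p_j(t)=F_K(t-j/K)/K$, for $j=1,\dots,K$, are non-negative, sum to 1, and have integral $1/K$. Moreover $p_j\ge4/\pi^2>0.4$ within distance $1/(2K)$ of $j/K$. Assign each design point to a cell $(j,l)$ such that $j/K$ is nearest to $x_i$ and $l/K$ is nearest to $y_i$. Call row $l$ *light* if it has at most $D=10n/K$ occupied cells. At least $0.9K$ rows are light. Let $W'$ be their total weight.

The polynomial $P(y)=\sum_{l\text{ light}}p_l(y)$ is at most 1 everywhere, and at most $0.6$ on the other rows. By (9) and $W\le1$,
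$$0.81\le\int P\,d\hat\tau\le0.6+0.4W'.$$
Hence $W'\ge1/2$.

Let $O$ be the set of occupied cells in light rows. Define $\mathbb R^K$-valued polynomials by
$$\mathbf a_j(x)=p_j(x),\qquad\mathbf b_j(y)=D^{-1/2}\sum_{l:(j,l)\in O}p_l(y).$$
Both are convex combinations of vectors of Euclidean norm at most 1. The function $G=\langle\mathbf a,\mathbf b\rangle$ is non-negative, and it is at least $0.16/\sqrt D$ at design points in light rows. Thus
$$\int G\,d\hat\tau\ge\frac{0.08}{\sqrt D},\qquad0\le\int G\,d\tau=\frac{|O|}{K^2\sqrt D}\le\frac{0.04}{\sqrt D}.$$
Inequality (9) applies to
$$2-2G=\|\mathbf a-\mathbf b\|^2+(1-\|\mathbf a\|^2)+(1-\|\mathbf b\|^2).$$
Using $W\le1$ once more, it gives $\delta\ge\int G\,d(\hat\tau-\tau)\ge0.04/\sqrt D\ge0.01\sqrt{K/n}$. ∎

### A.5 Proof of Proposition 5

If $K>n$, some non-zero $h$ in the span of $f_1,\dots,f_K$ vanishes on the design, and so $E_\eta\ge\sqrt{\mu_K}$. Assume $K\le n$, and put
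$$X_i=q(v_i)^{-1/2}(f_j(v_i))_{j\le K},\qquad G=\frac1n\sum_iX_iX_i^\top,\qquad\xi=\frac1K\operatorname{tr}(I-G)_+,\qquad\delta=\mathbb E\xi.$$
If $\xi>0$, the smallest eigenvalue of $G$ is at most $1-\xi$. Testing (1) on the corresponding function gives $E_\eta\ge\sqrt{\mu_K}(\xi/2-\eta)$. This also holds when $\xi=0$. Hence
$$\mathbb E\,E_\eta\ge\sqrt{\mu_K}\,(\delta/2-\eta).\tag{10}$$

Since $\mathbb EG=I$, we have $\mathbb E\|G-I\|_1=2K\delta$. Let $\varepsilon_i$ be independent uniform signs. Symmetrization of the centered matrices $X_iX_i^\top-I$ gives
$$\mathbb E\Big\|\frac1n\sum_i\varepsilon_iX_iX_i^\top\Big\|_1\le4K\delta+\frac K{\sqrt n}.\tag{11}$$

We use the noncommutative Khintchine inequality of Lust-Piquard and Pisier (1991), with the constant of Haagerup and Musat (2007). For matrices $A_i$,
$$\sqrt3\;\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|_1\ge\inf_{A_i=A_i'+A_i''}\Big\{\operatorname{tr}\Big(\sum_iA_i'^*A_i'\Big)^{1/2}+\operatorname{tr}\Big(\sum_iA_i''A_i''^*\Big)^{1/2}\Big\}.$$
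By trace duality, the right side is at least $\sum_i\operatorname{tr}(B_iA_i)$ for any symmetric $B_i$ with $\sum_iB_i^2\preceq I$.

Condition on the $X_i$, and omit those equal to zero. Set $Y_i=G^{-1/2}X_i$, using the pseudo-inverse, and $B_i=Y_iY_i^\top/(\sqrt n\|Y_i\|)$. Then
$$\sum_iB_i^2\preceq I,\qquad\sum_i\|Y_i\|\le n\sqrt K,\qquad\sum_i\langle X_i,Y_i\rangle=n\operatorname{tr}G^{1/2}\ge nK(1-\xi).$$
By the Cauchy–Schwarz inequality,
$$\frac1n\sum_i\operatorname{tr}(B_iX_iX_i^\top)=n^{-3/2}\sum_i\frac{\langle X_i,Y_i\rangle^2}{\|Y_i\|}\ge K\sqrt{K/n}\,(1-\xi)^2.$$
Take expectations, use $(1-\xi)^2\ge1-2\xi$ and $K\le n$, and compare with (11). This gives $6\delta\ge(\sqrt{K/3}-1)/\sqrt n$. For $K\ge12$ we conclude that $\delta\ge\frac1{21}\sqrt{K/n}$. The result follows from (10) when $C$ is large enough. ∎

### A.6 Proof of Proposition 6

Both kernels are translation-invariant and satisfy (3) with $\nu_j=\max\{1,j\}^{-2s}$. Proposition 3 with $K=\lceil C(\sqrt n+\eta^2n)\rceil$ gives a squared error at least of order $K^{1-2s}/n$. This proves all the lower bounds. Proposition 1 and the eigenvalue estimates of Section 2.3 give the upper bounds in (a) and (b).

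It remains to prove the upper bound in (c). We may assume $n\ge2^{11}$. Let $L$ be the largest integer with $2^{11}4^L\le n$.

**Blocks.** For a pair $\alpha$ of non-negative integers, write $|\alpha|=\alpha_1+\alpha_2$. Let $V_\alpha$ be the space of real trigonometric polynomials whose frequencies satisfy $\lfloor2^{\alpha_r-1}\rfloor\le|j_r|<2^{\alpha_r}$ for $r=1,2$. It has dimension $2^{|\alpha|}$.

For $t\ge0$, let $U_t$ be the sum of the $V_\alpha$ with $|\alpha|\le L+t$. For $t\ge1$, let $U_t'$ be the sum of those blocks of $U_t$ with $\min_r\alpha_r<3t$. Then $\dim U_t'\le12t\,2^{L+t}$.

**The design.** Apply Proposition 2 to the real Fourier basis, with
$$\sigma_j=\sum_{t:\,e_j\in U_t'}\frac1{24t^3\,2^{L+t}}.$$
These numbers are positive and sum to at most 1. Require exactness for all frequencies in the rectangles
$$|j_1|<2^{L+t+1},\qquad|j_2|<2^{L-2t+1},\qquad0\le t\le L/2,$$
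and in their transposes. This imposes at most $64\cdot4^L$ conditions, which is allowed. In particular, $\sum_iw_i=1$ and $\Delta$ vanishes on $U_0\times U_0$.

Let $t\ge1$, and suppose $|\alpha|,|\beta|\le L+t$ and $\min_r\alpha_r\ge3t$. Then $5t\le L$, and both coordinates of $\alpha$ are at most $L-2t$. One coordinate of $\beta$ is at most $(L+t)/2\le L-2t$. So products of elements of $V_\alpha$ and $V_\beta$ are integrated exactly. On $U_t\times U_t$, the form $\Delta$ therefore depends only on the orthogonal projections onto $U_t'$.

Put $\kappa_t=t^32^{t-L}$. On $U_t'$ we have $\sigma_j\ge1/(n\kappa_t)$. Applying (2) with $\gamma=\max\{1/(n\kappa_t),1/n\}$ yields
$$|\Delta(h,h')|\le C\max\{\sqrt{\kappa_t},\kappa_t\}\,\|h\|_\tau\|h'\|_\tau\qquad(h,h'\in U_t).\tag{12}$$

**Summation.** Let $\|h\|_{\mathcal F}\le1$. Write $h=\sum_{t\ge0}h_t$, with $h_0\in U_0$ and $h_t\in U_t\ominus U_{t-1}$. The series converges uniformly, and $\|h_t\|_\tau\le4^s2^{-s(L+t)}$ for $t\ge1$.

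Let $g$ be the sum of $h_0$ and of the $h_t$ with $t\ge1$ and $\kappa_t\le1$. By (12),
$$|\Delta(g,g)|\le\sum_{t\ge1:\,\kappa_t\le1}\Big|\Delta\Big(h_t,\ h_t+2\sum_{t'<t}h_{t'}\Big)\Big|\le C\|g\|_\tau\sum_{t\ge1}\sqrt{\kappa_t}\,\|h_t\|_\tau.$$
If $\kappa_t>1$, then (12) shows that both $\|h_t\|_\tau$ and $\|h_t\|_{\hat\tau}$ are at most $C\sqrt{\kappa_t}\|h_t\|_\tau$. The triangle inequality now gives
$$\big|\|h\|_{\hat\tau}-\|h\|_\tau\big|\le C\sum_{t\ge1}\sqrt{\kappa_t}\,\|h_t\|_\tau\le C\,4^s\,2^{-L(s+1/2)}\sum_{t\ge1}t^{3/2}2^{-t(s-1/2)}.$$
The last series converges because $s>1/2$. Since $4^L\asymp n$, we obtain $H_0=O(n^{-s/2-1/4})$. ∎
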